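# Explicit Sketching in Adversarial Environments: Smaller Sketches and Faster Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adversarial sketch model of Mironov, Naor and Segev, two parties with no common secret maintain sketches of sets under insertions and deletions, and later compare the sets. The final sets have at most $K$ elements from a universe of size $N$. The known protocols are optimal up to poly-logarithmic factors, and the best of them are not explicit.

We construct an explicit equality testing protocol with error $\delta$, sketches of size $O(\sqrt{K\log N\log(1/\delta)})$ and communication $O(\log K+\log\log N+\log(1/\delta))$. For $K\le N^{1-\Omega(1)}$ and $\delta\ge N^{-K}$, both bounds are optimal up to constant factors among protocols with perfect completeness. Updates take poly-logarithmic time, and each party ends its stream with one local step whose cost is nearly linear in its sketch.

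For constant error and sketches of size $\sqrt K\,\mathrm{polylog}(N)$, we construct a second explicit protocol whose expected update time on a word RAM is $O(1)$. With these same parameters we approximate the size of the symmetric difference within any constant factor $1+\rho$, where the previous explicit factor was $\mathrm{polylog}(N)$. The approximation uses poly-logarithmic communication and $K^\theta\,\mathrm{polylog}(N)$ computation, for any constant $\theta>0$.

## 1 Introduction

Massive data sets are often kept at distant sites, change at a high rate, and have to be compared from time to time. The usual solution is for all sites to apply the same random hash function. This works only if the data is independent of the function. Sites that have never communicated can share only public randomness, and whoever supplies the data may have seen it.

**Sketching without a common secret.** Mironov, Naor and Segev [20] introduced the *adversarial sketch model* to study this situation. In the *sketch phase*, an adversary gives Alice and Bob separate streams of insertions and deletions. Each party maintains a small sketch using private coins, and the adversary knows everything that the two have in common. In the *interaction phase*, the parties communicate in order to compare their final sets.

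**The known bounds.** The main theorem of [20] shows that equality can be tested with sketches of size $\sqrt K\,\mathrm{polylog}(N)$ and with poly-logarithmic update time and communication. Its sharpest form relies on graphs obtained by a probabilistic argument, and its explicit form loses further poly-logarithmic factors in every parameter. For the symmetric difference the loss also affects the answer: the approximation factor is $1+\rho$ non-explicitly, but $\mathrm{polylog}(N)$ explicitly. This raises the following question:

*Which of the poly-logarithmic factors in adversarial sketching can an explicit protocol avoid?*

### 1.1 Our Contributions

We give two equality testing protocols, one with optimal size and communication and one with constant expected update time, and an approximation protocol. Throughout, $2\le K\le N$ and $0<\delta\le 1/3$. As in the main theorems of [20], the inputs are sets. We do not treat the extension to multisets.

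**Equality testing.** A protocol has *perfect completeness* if it always outputs `Equal` on equal sets. It has *error* $\delta$ if it outputs `Equal` on unequal sets with probability at most $\delta$.

**Theorem 1.1.** *For every $N$, $K$ and $\delta$ there is an explicit equality testing protocol with perfect completeness, error $\delta$, and the following properties:*

1. *The sketches have size $O(\sqrt{K\log N\log(1/\delta)})$.*
2. *The worst-case update time is the smaller of $O(\log K\cdot\log(N/\delta))$ and $\mathrm{polylog}(N)$, where an operation in $\mathrm{GF}(2^{O(\log N)})$ counts as one step.*
3. *When its stream ends, each party performs a local closing step whose time is the sketch size times $\mathrm{polylog}(N)$.*
4. *The interaction then uses $O(\log K+\log\log N+\log(1/\delta))$ communication and computation.*

For $K\le N^{1-\Omega(1)}$ and $\delta\ge N^{-K}$, the size and the communication are optimal up to constant factors (Proposition 2.1). For $\delta\ge N^{-O(1)}$, the protocol matches the size and update bounds stated for the *non-explicit* protocol of [20], and improves on its communication.

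**Theorem 1.2.** *For every $N$, $K$ and constant $\delta$ there is an explicit equality testing protocol with perfect completeness, error $\delta$, and the following properties:*

1. *The sketches have size $\sqrt K\,\mathrm{polylog}(N)$.*
2. *Every update takes $O(1)$ expected time on a standard word RAM.*
3. *The worst-case update time, the communication, and all computation after the end of the streams are $\mathrm{polylog}(N)$.*

For constant error, this keeps every bound of the explicit protocol of [20] and adds constant expected update time. Smaller errors follow by $O(\log(1/\delta))$ repetitions. Table 1 compares the protocols.

| | Size of sketches | Update time | Communication |
|---|---|---|---|
| [20], non-explicit | $O(\sqrt{K\Lambda\log N})$ | $O(\log K\log N)$ | $O(\Lambda\log K\log(K\log N))$ |
| [20], explicit | $\sqrt{K\Lambda}\,\mathrm{polylog}(N)$ | $\mathrm{polylog}(N)$ | $\Lambda\,\mathrm{polylog}(N)$ |
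| Theorem 1.1, $\delta\ge N^{-O(1)}$ | $O(\sqrt{K\Lambda\log N})$ | $O(\log K\log N)$ field operations | $O(\Lambda+\log(K\log N))$ |
| Theorem 1.2, constant $\delta$ | $\sqrt K\,\mathrm{polylog}(N)$ | $O(1)$ expected | $\mathrm{polylog}(N)$ |

Table 1: Equality testing protocols, where $\Lambda=\log(1/\delta)$. The last two are explicit.

**Approximating the size of the symmetric difference.** Our third protocol attains explicitly the accuracy that [20] obtained non-constructively.

**Theorem 1.3.** *For every $N$, $K$ and all constants $\delta,\rho,\theta>0$ there is an explicit protocol with the following properties:*

1. *If the symmetric difference has size $d$, the output lies in $[d,(1+\rho)d]$ with probability at least $1-\delta$.*
2. *The sketches have size $\sqrt K\,\mathrm{polylog}(N)$.*
3. *The update time on a standard word RAM is $O(1)$ in expectation and $\mathrm{polylog}(N)$ in the worst case.*
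4. *The interaction uses $\mathrm{polylog}(N)$ communication and $K^\theta\,\mathrm{polylog}(N)$ computation.*

The closing step in Theorem 1.1 and the factor $K^\theta$ in Theorem 1.3 are one-time costs that the protocols of [20] do not have.

### 1.2 Related Work

The closest work is [20], and we know of no later improvement of its bounds in this model. We use its explicit protocols as subroutines for Theorems 1.2 and 1.3. Comparing a random row of a codeword with a random column comes from private-coin simultaneous protocols for equality [2, 3]. The matching square-root lower bound is due to Newman and Szegedy [21] and to Babai and Kimmel [3].

Adversarially robust streaming algorithms, such as those of Gribelyuk et al. [10], keep their randomness hidden, so two isolated parties cannot run them with a common seed. White-box algorithms, such as that of Feng, Jain and Woodruff [7], tolerate public randomness under cryptographic assumptions. Our results are unconditional.

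**Fast updates.** Kane et al. [16] sped up streaming algorithms by buffering updates and applying fast multipoint evaluation. Alman and Yu [1] combined buffering with word-level parallelism. We use both ideas. We also borrow the characteristic polynomial from set reconciliation [19], the additive Fourier transform of Lin, Chung and Han [18], bit slicing [5], counting by subsampling [8], and the method of condensing before extracting [22].

### 1.3 Overview of Our Techniques

**Incrementality in batches.** The encoding of [20] changes in few entries per update. It therefore needs many codewords, each built from a disperser. We use one concatenated algebraic code of constant relative distance. An update changes many of its stored bits, but a buffer as large as the sketch can be absorbed in nearly linear time.

**Ignoring most updates.** For constant update time, each party discards all elements outside a private random subset of the universe. The subsets come from a small family, so each party can prepare a sketch for every possible choice of the other. The intersection of the two subsets samples any large symmetric difference accurately. Differences of poly-logarithmic size need a separate method. For these, each party compresses an element to about $(\log N)^{0.55}$ bits in constant time, and handles many compressed elements in one word.

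**One party stores, the other samples.** The approximation protocol of [20] needs nearly lossless expanders whose right side has nearly linear size. The explicit expanders of [11] are polynomially too large. We instead split the universe into fewer cells, using an extractor. Inside a cell Bob subsamples privately, while Alice stores enough about her cells to reproduce *any* choice he may have made.

### 1.4 Paper Organization

Section 2 fixes the model and states lower bounds and tools. Section 3 describes the encoding, and Section 4 the equality testing protocols. Section 5 treats the symmetric difference. Section 6 constructs two constant-time components used in Sections 4 and 5. Section 7 lists open problems.

## 2 The Adversarial Sketch Model

Let $[N]=\{0,\dots,N-1\}$ and $n=\lceil\log N\rceil$. We assume that $n$ is sufficiently large, since otherwise the parties can store their sets. The two streams are arbitrary, but independent of the parties' private coins. At the end of a stream, the number of insertions minus the number of deletions of each element is $0$ or $1$. This defines sets $S_A,S_B\subseteq[N]$ of size at most $K$. Intermediate sets may have any size. We write $D=S_A\triangle S_B$ and $d=|D|$.

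Time is measured on a RAM with $\Theta(n)$-bit words, integer arithmetic, shifts and Boolean operations. Only Theorem 1.1 and Section 3 count a field operation as one step; such an operation can be simulated in $\mathrm{poly}(n)$ steps. All our protocols are initialized in time $\mathrm{poly}(n)$ times their size.

The size of a sketch counts all bits kept between operations, including seeds, buffers and unfinished computations. The one exception is a read-only table of $O(n)$ field constants in Section 3, which depends only on $N$.

**Buffering.** Suppose that $B$ updates can be applied together in time $T$. We fill one buffer while processing another, running $O(T/B)$ steps per operation. This gives worst-case update time $O(T/B)$, and leaves at most two batches to process when the stream ends [1, 16].

**Lower bounds.** The following bounds use standard arguments, the first being the sampling method of [3]. We include them to justify the optimality claims.

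**Proposition 2.1.** *Let $K<N$ and $H=\log\binom NK$. An equality testing protocol with perfect completeness and error $\delta$ needs sketches of size $\Omega(\min\{H,\sqrt{H\log(1/\delta)}\})$ and communication $\Omega(\min\{H,\log H+\log(1/\delta)\})$.*

**Proof.** Fix one stream for each set of size $K$, and let sketches have $s$ bits. Call a pair of sketches *accepting* if it leads to `Equal` with probability 1. Call a sketch $b$ of Bob *weak for $S$* if Alice's sketch of $S$ forms an accepting pair with $b$ with probability at most $\delta$.

Let $t=\lfloor s/\log(1/\delta)\rfloor+1$, so that $2^s\delta^t<1$. By a union bound, there is a tuple of $t$ possible sketches of Alice for $S$ such that every weak $b$ is non-accepting with some entry. For $S'\ne S$, soundness implies that some possible sketch of Bob for $S'$ is weak for $S$. By completeness, this sketch is accepting with every entry of the tuple for $S'$. Thus distinct sets have distinct tuples, and $H\le st$. This gives the first bound.

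Now let the communication be $c<H$ bits. On inputs $S,S'$, a transcript has probability of the form $\alpha(S)\beta(S')$, with both factors in $[0,1]$. Each pair $(S,S)$ has an accepting transcript of probability at least $2^{-c}$, and two sets $S\ne S'$ share this transcript. Then $(S,S')$ is accepted with probability at least $2^{-2c}$, so $c\ge\frac12\log(1/\delta)$. Finally, $c=\Omega(\log H)$, because private-coin complexity is at least logarithmic in deterministic complexity [17, Lemma 3.8]. ■

**Tools.** For $\phi:[N]\to[m]$ and $X\subseteq[N]$, let
$$\mathrm{dev}_\phi(X)=\mathop{\mathrm E}_{z\in[m]}\Big|\,m\,|X\cap\phi^{-1}(z)|-|X|\,\Big| .$$
This quantity is at most $2|X|$, and is subadditive under disjoint unions. An element of $X$ is *isolated* by a function $\psi$ if no other element of $X$ has the same image. At most $2(|X|-|\psi(X)|)$ elements are not isolated.

The next theorem states the strong extractors and the lossless expanders of Guruswami, Umans and Vadhan, with one function for each seed.

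**Theorem 2.2 ([11]).** *For all constants $\theta,\epsilon\in(0,1)$ there is a constant $c$ such that, for every $u\ge2$ and $k\le2^u$, the following families exist. Each consists of at most $u^c$ functions on $\{0,1\}^u$, computable in time $\mathrm{poly}(u)$.*

1. *If $k\ge u^c$ and $m\le k^{1-\theta}$ is a power of two: a family with range $[m]$ such that $\mathrm E_\phi\,\mathrm{dev}_\phi(X)\le\epsilon|X|$ whenever $|X|\ge k$.*
2. *A family with range of size at most $k^2u^c$ such that $\mathrm E_\psi|\psi(X)|\ge(1-\epsilon)|X|$ whenever $|X|\le k$.*

**Theorem 2.3 ([20, Theorems 4.1 and 5.1, Corollary 6.6]).** *For every constant $\delta$ there are explicit protocols for the following tasks, with sketches of size $\sqrt K\,\mathrm{poly}(n)$ and with worst-case update time, communication and computation $\mathrm{poly}(n)$:*

1. *Testing equality with perfect completeness and error $\delta$.*
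2. *Computing $\Delta$ such that $d\le\Delta\le L_0d$ with probability at least $1-\delta$, where $L_0=\mathrm{poly}(n)$. If $d=0$ then always $\Delta=0$.*

## 3 A Batch-Incremental Encoding Scheme

### 3.1 The Encoding

Let $\nu\ge n+4$ be the least integer of the form $2\cdot3^j$. Let $\mathbb F=\mathrm{GF}(2^\nu)$, defined by the irreducible polynomial $\xi^\nu+\xi^{\nu/2}+1$. We identify field elements with $\nu$-bit integers.

Let $Q$ be the least power of two that is at least $4K$. Then $V=[Q]$ is a $\mathrm{GF}(2)$-subspace of $\mathbb F$. For $x\in[N]$, let $\hat x\in\mathbb F\setminus V$ be the element given by the integer $Q+x$. For $S\subseteq[N]$ and $z\in V$ define
$$R_S(z)=\sum_{x\in S}\frac1{z+\hat x}.$$

Justesen's construction [14], padded with zeros, gives an explicit binary linear code of dimension $\nu$ and relative distance at least $2\gamma$, for an absolute constant $\gamma>0$. We take its length $\nu'=O(\nu)$ to be a power of two. Every $\mathrm{GF}(2)$-linear functional on $\mathbb F$ has the form $a\mapsto\mathrm{lsb}(ca)$, where lsb is the lowest bit. The code is therefore given by constants $c_i\in\mathbb F$, $i\in[\nu']$. The encoding of $S$ is
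$$C(S)[z,i]=\mathrm{lsb}\big(c_iR_S(z)\big),\qquad z\in V,\ i\in[\nu'].$$
Its length $W=Q\nu'=O(K\log N)$ is a power of two. Both an insertion and a deletion of $x$ add $C(\{x\})$ to the encoding.

**Lemma 3.1.** *The encodings of two distinct sets of size at most $K$ differ in at least $\gamma W$ positions.*

**Proof.** The sum of the encodings is $C(X)$, where $X$ is the symmetric difference and $1\le|X|\le2K$. Let $P(z)=\prod_{x\in X}(z+\hat x)$, so that $R_X=P'/P$. The roots of $P$ are simple, so $P'\neq0$. Also $\deg P'<2K\le Q/2$. Thus $R_X$ is nonzero on at least half of $V$, and each nonzero value contributes at least $2\gamma\nu'$ ones. ■

### 3.2 Enabling Fast Updates

**Lemma 3.2.** *Let $U\subseteq V$ be a subspace of size $2B$ with a given basis, and let $x_1,\dots,x_B\in[N]$. After preprocessing in time $O(B\log^2 2B)$, the function $\sum_i1/(z+\hat x_i)$ can be evaluated on any coset of $U$ in $V$ in time $O(B\log2B)$. Both steps use $O(B)$ words.*

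**Proof.** We first recall the transform of [18]. Let $U_j$ be spanned by the first $j$ basis vectors $u_1,\dots,u_j$, and let $L_j(z)=\prod_{u\in U_j}(z+u)$. These polynomials are additive, and satisfy $L_j(z)=L_{j-1}(z)(L_{j-1}(z)+L_{j-1}(u_j))$. We compute the nonzero constants $L_{j-1}(u_j)$ in time $O(\log^22B)$. A value of $L_j$ then costs $O(j)$ operations.

Represent a polynomial of degree below $2^j$ as $P_0+L_{j-1}P_1$, where $P_0$ and $P_1$ have degree below $2^{j-1}$ and are represented recursively. On the two halves of a coset $c+U_j$, the polynomial agrees with
$$P_0+L_{j-1}(c)P_1\qquad\text{and}\qquad P_0+L_{j-1}(c+u_j)P_1 .$$
The two scalars differ, so this step is invertible. By recursion, we can pass in either direction between the representation and the values on a coset, in place and in time $O(j2^j)$. In particular, values on one coset of $U_j$ yield values on any other in this time.

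For a group of $2^{j-1}$ elements, store the values on $U_j$ of their product $P=\prod(z+\hat x_i)$ and of $P'$. To merge two groups, extend their four polynomials to $U_{j+1}$ and combine them pointwise, using the product rule. Each level of merging costs $O(B\log2B)$. After $\log B$ levels we have $P$ and $P'$ on $U$ for the whole batch. For a requested coset we extend both and divide. ■

View the positions of the encoding as strings of $\log W$ bits. A *subcube* is a set of positions obtained by fixing some of these bits.

**Lemma 3.3.** *Consider $\lambda$ disjoint subcubes of size $\sigma$ with the same free coordinates, where $s=\lambda\sigma$ is a power of two. Suppose that they can be listed in time $O(\lambda)$ from a description of $O(s)$ bits. Then the encoding can be maintained on these subcubes using $O(s)$ bits. The worst-case update time is the smaller of $O((\lambda+n)\log K)$ and $\mathrm{poly}(n)$, and the closing step takes time $s\cdot\mathrm{poly}(n)$.*

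**Proof.** Use batches of size $B=\max\{1,s/(2\nu')\}$, and note that $2B\le Q$. If $B=1$, each update is applied immediately and no working space is kept. Otherwise $O(B)$ words are $O(s)$ bits.

The points $z$ that occur in one subcube form a coset of a fixed coordinate subspace $U^*\subseteq V$, with $|U^*|\le\sigma$. Choose a coordinate subspace $U\subseteq V$ of size $2B$ that contains $U^*$ or is contained in it. The points of each subcube are covered by at most $1+\sigma/(2B)$ cosets of $U$. This gives at most $\lambda+\nu'$ cosets in total.

Apply Lemma 3.2 to these cosets one at a time, and update each relevant stored bit in $O(1)$ steps. A batch costs
$$O\big(B\log^22B+(\lambda+\nu')B\log2B+s\big)=B\cdot O((\lambda+n)\log K).$$

For the bound that does not depend on $\lambda$, use batches of size $B'=\max\{1,\lfloor B/n^3\rfloor\}$. Compute the coefficients of $P$ and $P'$ for the batch, and evaluate them at the at most $s$ required points, $B'$ points at a time. The product and each multipoint evaluation take $O(B'\log^32B')=O(B)$ operations [9, Chapter 10], and hence $O(B)$ words. A batch costs $s\cdot\mathrm{poly}(n)$, and $s/B'=\mathrm{poly}(n)$. The lemma follows by applying buffering to the faster of the two methods. ■

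## 4 The Equality Testing Protocols

### 4.1 Optimal Size and Communication

As in [20], we split the codeword into parts and compare one entry of each part. To save communication we choose the entries by expander walks.

We use the explicit 8-regular Margulis graph on $\mathbb Z_\sigma^2$, whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [13, Theorem 8.2]. Let $v_1,\dots,v_\lambda$ be a random walk on it from a uniform vertex, and let $f_1,\dots,f_\lambda$ be functions from the vertices to $[0,1]$. Healy's Chernoff bound [12] gives an absolute constant $c_0>0$ such that
$$\Pr\Big[\Big|\sum_jf_j(v_j)-\sum_j\mathrm Ef_j\Big|\ge\epsilon\lambda\Big]\le2e^{-c_0\epsilon^2\lambda}.\tag{4.1}$$

**The protocol.** Let $\lambda_0=4\ln(4/\delta)/(c_0\gamma^2)$. Let $\sigma$ be the largest power of two with $W/\sigma^2\ge\lambda_0$, or $\sigma=1$ if $W<\lambda_0$. Put $\lambda=W/\sigma^2$, so that $\lambda<4\lambda_0$. By splitting the bits of a position into three groups, view the encoding as $\lambda$ matrices of size $\sigma\times\sigma$.

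Each party privately chooses a walk with $\lambda$ vertices. Let $a_j$ and $b_j$ be the first coordinates of the $j$-th vertices of Alice and Bob. Alice maintains row $a_j$ of matrix $j$, and Bob maintains column $b_j$, using Lemma 3.3. In the interaction phase they exchange their walks. They output `Equal` exactly when they agree on entry $(a_j,b_j)$ of every matrix $j$.

**Proof of Theorem 1.1.** Equal sets have equal encodings, which gives perfect completeness. Suppose that the sets differ. If $\sigma=1$, the whole encodings are compared and there is no error. Otherwise $\lambda\ge\lambda_0$.

Let $M_1,\dots,M_\lambda$ be the matrices of $C(D)$, and let $f_j(a)$ be the fraction of ones in row $a$ of $M_j$. Lemma 3.1 gives $\sum_j\mathrm Ef_j\ge\gamma\lambda$. By (4.1) with $\epsilon=\gamma/2$, we have $\sum_jf_j(a_j)>\gamma\lambda/2$ except with probability $\delta/2$. Fix such a walk of Alice. Apply (4.1) to Bob's walk and the functions $b\mapsto M_j[a_j,b]$, whose means are $f_j(a_j)$. Except with probability $\delta/2$, some $M_j[a_j,b_j]$ equals 1, and the parties output `Not Equal`.

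Each party maintains $s=\lambda\sigma=\sqrt{W\lambda}=O(\sqrt{K\log N\log(1/\delta)})$ bits of the encoding. A walk is described by $O(\lambda+\log\sigma)$ bits and is traversed in time $O(\lambda)$. Lemma 3.3 now gives properties 1–3. Property 4 follows from $\lambda=O(\log(1/\delta))$ and $\log\sigma=O(\log K+\log\log N)$. ■

### 4.2 Constant Expected Update Time

We use two components, which are constructed in Section 6.

**Definition 4.1.** *A family $\Phi$ of functions $[N]\to[q]$ is an $(\epsilon,b)$-filter if $\mathrm E_{\phi\in\Phi}\,\mathrm{dev}_\phi(X)\le\epsilon|X|+b$ for every $X\subseteq[N]$.*

**Lemma 4.2.** *For all constants $c\ge1$ and $\epsilon\in(0,1)$ there is an explicit $(\epsilon,\mathrm{poly}(n))$-filter with $n^c\le q\le2n^c$ and $|\Phi|\le n^2$. Each of its functions can be evaluated in time $O(1)$, using tables of size $\mathrm{poly}(n)$.*

**Lemma 4.3.** *For every $k=\mathrm{poly}(n)$ and constant $\eta>0$ there is an explicit protocol with worst-case update time $O(1)$, and with size, communication and computation $\mathrm{poly}(n)$, whose output always lies in $[0,d]$. If $d\le k$, the output is at least $(1-\eta)d$ with probability at least $1-\eta$.*

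We call the protocol of Lemma 4.3 the *counter*. The point of Lemma 4.2 is that the bound on $|\Phi|$ does not grow with $c$. This lets a filter absorb any poly-logarithmic update time.

**Lemma 4.4.** *Let $\Pi$ be a protocol with worst-case update time $\mathrm{poly}(n)$, and let $\eta\in(0,1)$ be constant. There are $q,d_1=\mathrm{poly}(n)$ and a protocol that executes $\Pi$ on $S_A\cap F$ and $S_B\cap F$, for a random set $F$ independent of the coins of $\Pi$, with the following properties:*

1. *With probability at least $1-\eta$, the number $Z=q^2|D\cap F|$ satisfies $|Z-d|\le\eta(d+d_1)$.*
2. *The update time is $O(1)$ in expectation and $\mathrm{poly}(n)$ in the worst case.*
3. *The size grows by a factor of $\mathrm{poly}(n)$, and the communication and computation by an additive $O(\log n)$.*

**Proof.** Let the update time of $\Pi$ be at most $n^c$. Take an $(\epsilon,b)$-filter from Lemma 4.2 with $\epsilon=\eta^2/2$ and $q\ge n^{c+3}$. For $\alpha=(\phi,z)\in\Phi\times[q]$, write $F_\alpha=\phi^{-1}(z)$.

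Alice privately picks a uniform $\alpha$, and Bob a uniform $\beta$. For every possible $\beta'$, Alice runs her side of a copy of $\Pi$ on the updates that lie in $F_\alpha\cap F_{\beta'}$. Bob acts symmetrically. In the interaction phase they exchange $\alpha$ and $\beta$, and use the copies for $F=F_\alpha\cap F_\beta$. This gives property 3.

Given an update to $x$, Alice tests in time $O(1)$ whether $x\in F_\alpha$. The test succeeds with probability exactly $1/q$. Only then does she update, for each $\phi'\in\Phi$, the copy indexed by $(\phi',\phi'(x))$. This takes time $O(n^{c+2})$, which gives property 2.

Let $Z_1=q|D\cap F_\alpha|$. Then $\mathrm EZ_1=d$ and $\mathrm E|Z_1-d|\le\epsilon d+b$. For fixed $\alpha$, the filter property for $D\cap F_\alpha$ gives $\mathrm E_\beta|Z-Z_1|\le\epsilon Z_1+qb$. With $d_1=(q+1)b/\eta^2$ we obtain
$$\mathrm E|Z-d|\le2\epsilon d+(q+1)b=\eta^2(d+d_1).$$
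Property 1 follows from Markov's inequality. ■

**Proof of Theorem 1.2.** Let $\eta=\delta/2$. Apply Lemma 4.4 to the equality protocol of Theorem 2.3 with error $\eta$. In parallel, run the counter with $k=\lceil d_1\rceil$. Output `Equal` exactly when the first protocol does so and the counter outputs 0.

Equal sets are always accepted. If $1\le d\le d_1$, the counter's output is positive with probability at least $1-\eta$. If $d>d_1$, then $Z\ge(1-2\eta)d>0$ with probability at least $1-\eta$. In that case the restricted sets differ, and the first protocol errs with probability at most $\eta$. The resource bounds follow from Lemmas 4.3 and 4.4. ■

## 5 Symmetric Difference Approximation

We first obtain the required accuracy with poly-logarithmic update time.

**Theorem 5.1.** *For all constants $0<\eta\le1/10$ and $0<\theta\le1/4$ there is an explicit protocol whose output lies in $(1\pm3\eta)d$ with probability at least $1-6\eta$. Its sketches have size $\sqrt K\,\mathrm{poly}(n)$, its worst-case update time and communication are $\mathrm{poly}(n)$, and its computation is $K^{2\theta}\mathrm{poly}(n)$.*

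We use the BCH syndrome $\mathrm{syn}_t(X)=(\sum_{x\in X}\hat x^{\,i})_{i=1}^{2t}$. It can be updated in time $\mathrm{poly}(t,n)$, and the sum of two syndromes is the syndrome of the symmetric difference. A set of size at most $t$ can be recovered from its syndrome in time $\mathrm{poly}(t,n)$ [6].

**Choosing a scale.** The parties run the approximation protocol of Theorem 2.3 with error $\eta$. If $\Delta=0$ they output 0. Otherwise let $k$ be the largest power of two that is at most $\max\{1,\Delta/L_0\}$, and let $L=2\lceil L_0\rceil$. When the estimate is correct,
$$k\le d\le Lk.\tag{5.1}$$
During the sketch phase the parties run an independent subprotocol for every power of two $k\le2K$. Afterwards they use only the selected one.

If $k<n^c$, for a sufficiently large constant $c$, each party stores $\mathrm{syn}_{Lk}$ of its set, and they recover $D$ exactly. From now on assume $k\ge n^c$.

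**Cells.** Let $m$, $m_1$ and $m'$ be the largest powers of two satisfying
$$m\le k^{1-\theta},\qquad m_1\le\min\{m,\sqrt K\},\qquad m'\le\eta^4k/m .$$
Here $m'\ge1$, because $k^\theta\ge\eta^{-4}$. Put $m_2=m/m_1$ and $t=\lceil4L/\eta^4\rceil$.

Take the family of Theorem 2.2(1) with error $\eta^2$, and identify its range with $[m_1]\times[m_2]$. A triple $(\phi,z_1,z_2)$ defines the *cell* $\phi^{-1}(z_1,z_2)$. Alice privately picks $\phi$ and $z_1$, and handles the $m_2$ cells consistent with them. Bob privately picks $z_2$, and handles the $m_1\mathrm{poly}(n)$ cells consistent with it. The triple they have in common is uniform. Call its cell $G$.

**Bob's sketch.** Bob picks a function $g=g'\circ\psi$, where $g'$ is pairwise independent with uniform values in $[m']$, and $\psi$ is specified below. For each of his cells $G'$ he maintains $\mathrm{syn}_t(S_B\cap G'\cap g^{-1}(0))$.

**Alice's sketch.** Let $a=\min\{K/m,(k/m)^2\}$. There are two cases.

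- *Case 1: $a=K/m$.* Here $\psi$ is the identity. Let $K'$ be the least power of two that is at least $K/(\eta m)$. Alice picks an $n$-wise independent hash function into $K'$ buckets. For each of her cells and each bucket, she maintains $\mathrm{syn}_n$ of the corresponding part of $S_A$.
- *Case 2: $a<K/m$.* Bob picks $\psi$ uniformly from the family of Theorem 2.2(2), with error $\eta^2/8$ and size bound $\min\{2^n,\lceil2Lk/m\rceil\}$. For each of her cells $G'$, each $\psi'$ in the family and each value $v$, Alice maintains $\mathrm{syn}_t(S_A\cap G'\cap\psi'^{-1}(v))$.

**Interaction.** The parties identify $G$, and Bob sends $g'$, $\psi$ and his syndrome for $G$. Alice then computes $\mathrm{syn}_t(S_A\cap G\cap g^{-1}(0))$. In Case 1 she does so by decoding all buckets of $G$. In Case 2 she adds up the syndromes with $\psi'=\psi$ and $g'(v)=0$.

She adds Bob's syndrome, decodes $D_2=D\cap G\cap g^{-1}(0)$, and announces $mm'|D_2|$. If the selected scale does not exist, or a decoding does not finish within its time bound, the output is 0.

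**Lemma 5.2.** *Assume (5.1). With probability at least $1-3\eta$, we have $mm'|D_2|\in(1\pm3\eta)d$ and $|D_2|\le t$.*

**Proof.** Let $D_1=D\cap G$. By Theorem 2.2(1) and Markov's inequality, $m|D_1|\in(1\pm\eta)d$ with probability at least $1-\eta$. Fix such a cell. Then $k/(2m)\le|D_1|\le2Lk/m$, and in particular $m'\le2\eta^4|D_1|$.

Let $I$ be the set of elements of $D_1$ isolated by $\psi$, and let $J=D_1\setminus I$. In both cases $\mathrm E|J|\le\eta^2|D_1|/4$. For fixed $\psi$, the variable $m'|I\cap g^{-1}(0)|$ has mean $|I|$ and variance at most $m'|I|$. The nonnegative variable $m'|J\cap g^{-1}(0)|$ has mean $|J|$. Therefore
$$\mathrm E\big|m'|D_2|-|D_1|\big|\le\sqrt{m'|D_1|}+2\,\mathrm E|J|\le2\eta^2|D_1| .$$
With probability at least $1-2\eta$ we thus have $m'|D_2|\in(1\pm\eta)|D_1|$. This gives the first claim. It also gives $|D_2|\le2Lk/(mm')\le t$, since $mm'>\eta^4k/2$. ■

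**Proof of Theorem 5.1.** If $d=0$ the output is 0. Otherwise the choice of scale fails with probability at most $\eta$.

In Case 2, Alice always computes her syndrome correctly. In Case 1, we have $\mathrm E|S_A\cap G|\le K/m$, so $|S_A\cap G|\le K'$ except with probability $\eta$. Given this, some bucket of $G$ receives $n$ or more elements with probability at most
$$K'\binom{K'}n(K')^{-n}\le K'/n!\le\eta .$$
Together with Lemma 5.2, the failure probability is at most $6\eta$.

At each scale Bob stores $m_1\mathrm{poly}(n)\le\sqrt K\,\mathrm{poly}(n)$ bits, and Alice stores $m_2a\cdot\mathrm{poly}(n)$ bits. Note that $a\le(k/m)^2=O(K^{2\theta})$. If $m_2=1$, then $m_2a=O(\sqrt K)$. If $m_2>1$, then $m_1>\sqrt K/2$, and so $m_2a\le K/m_1\le2\sqrt K$.

There are $O(n)$ scales, and an update changes $\mathrm{poly}(n)$ syndromes at each. The interaction sends $\mathrm{poly}(n)$ bits and processes one cell, in time $a\cdot\mathrm{poly}(n)$. ■

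**Proof of Theorem 1.3.** Fix a small constant $\eta\le1/10$. By Theorem 5.1 with rescaled constants, there is a protocol $\Pi$ with relative error $\eta$, failure probability $\eta$ and computation $K^\theta\mathrm{poly}(n)$. Apply Lemma 4.4 to $\Pi$, and let $\hat Z$ be $q^2$ times its output. In parallel, run the counter with $k=\lceil4d_1\rceil$. Take $\hat Z$ as the estimate if $\hat Z>2d_1$, and take the counter's output otherwise.

With probability at least $1-3\eta$, the guarantees of $\Pi$, Lemma 4.3 and Lemma 4.4 all hold. Then:

- If $d\le d_1$, then $\hat Z\le(1+\eta)(1+2\eta)d_1\le2d_1$, so the counter is used.
- If $d>d_1$, then $\hat Z\in(1\pm4\eta)d$.
- If $d>4d_1$, then moreover $\hat Z>2d_1$, so the counter is not used.

In every case the estimate lies in $(1\pm4\eta)d$. The parties output it divided by $1-4\eta$. It remains to choose $\eta$ so that $3\eta\le\delta$ and $(1+4\eta)/(1-4\eta)\le1+\rho$. ■

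## 6 Constructions of the Filter and the Counter

### 6.1 Condensing in Constant Time

Fix a prime $p$ with $n^{1.1}\le p\le2n^{1.1}$. Let $\kappa=\lfloor\log n\rfloor$ and $\ell=10\lceil n/(10\kappa)\rceil$, so that $\ell=\Theta(n/\log n)$. A *slot* is a block of $10\kappa$ bits.

**Lemma 6.1.** *There is an injection $x\mapsto P_x$ from $[N]$ to the polynomials of degree below $\ell$ over $\mathrm{GF}(p)$ with the following property. Let $G$ be a monic polynomial of degree $e$, where $1\le e\le\ell$. After $\mathrm{poly}(n)$ preprocessing, one can compute from $x$, in time $O(1)$, a string of $e$ slots whose contents are congruent modulo $p$ to the coefficients of $P_x\bmod G$.*

**Proof.** Write $x$ as $\ell$ digits of $\kappa$ bits, each smaller than $p$. For $i=0,\dots,9$, one shift and one mask extract the digits whose index is $i$ modulo 10, one per slot. Concatenate the ten results. We define $P_x$ to have these $\ell$ slots as its coefficients.

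We use Barrett's division method, writing $\lfloor\cdot\rfloor$ for the polynomial part. Precompute $\mu=\lfloor Y^\ell/G\rfloor$. The difference $P_x/G-P_x\mu/Y^\ell$ equals $P_x\cdot(Y^\ell\bmod G)/(GY^\ell)$, which has negative degree. Hence
$$P_x\bmod G=P_x+(-G)\lfloor P_x\mu/Y^\ell\rfloor .$$

Lift $\mu$ and $-G$ to polynomials with coefficients in $[p]$, and evaluate the right side over the integers. All coefficients that occur are nonnegative and at most $p+\ell^2p^3<2^{10\kappa}$, so no carry crosses a slot. The evaluation thus takes two multiplications, a shift and an addition of $O(n)$-bit integers. We keep the lowest $e$ slots. ■

For $y\in\mathrm{GF}(p)$ and an integer $\tau$, define $h_y(x)=P_x\bmod(Y-y)^\tau$. For $\tau\le p$, this residue carries the same information as the values at $y$ of $P_x$ and its first $\tau-1$ derivatives. The functions $h_y$ therefore describe the multiplicity-code expander of Kalev and Ta-Shma.

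**Theorem 6.2 ([15]).** *If $15\le\tau\le\ell\le p$, then every $X\subseteq[N]$ satisfies*
$$\sum_{y\in\mathrm{GF}(p)}|h_y(X)|\ge\Big(p-\frac{\ell(\tau+1)}2\,(p|X|)^{1/(\tau+1)}\Big)|X| .$$

Given $k=\mathrm{poly}(n)$, choose a constant $\tau\ge15$ with $(pk)^{1/(\tau+1)}\le n^{0.05}$. Then for $|X|\le k$ and uniform $y$,
$$\mathrm E_y\big[\,|X|-|h_y(X)|\,\big]=O(n^{-0.05})\,|X| .\tag{6.1}$$
We encode the values of $h_y$ by $u=\tau\lceil\log p\rceil=O(\log n)$ bits. Put $T=2^u$, and note that $k\le T=\mathrm{poly}(n)$.

### 6.2 The Filter

**Proof of Lemma 4.2.** Let $q\in[n^c,2n^c]$ be a power of two, and use (6.1) with $k=2q^2$. Take the family of Theorem 2.2(1) on $\{0,1\}^u$ for sets of size at least $q^2$, with range $[q]$ and error $\epsilon/2$. Let $\Phi$ consist of the functions $\chi\circ h_y$, for $\chi$ in this family and $y\in\mathrm{GF}(p)$. Then $|\Phi|\le p\cdot\mathrm{poly}(u)\le n^2$.

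To evaluate $\chi\circ h_y$, apply Lemma 6.1 with $G=(Y-y)^\tau$. The result has $O(\log n)$ bits and determines $h_y(x)$, so one table lookup completes the evaluation.

Suppose first that $|X|=k$. Fix $y$, and let $X'\subseteq X$ contain one preimage of each value in $h_y(X)$. If $|X'|\ge k/2$, then
$$\mathrm E_\chi\,\mathrm{dev}_{\chi\circ h_y}(X)\le\epsilon k/2+2(k-|X'|).$$
Otherwise the deviation is at most $2k\le4(k-|X'|)$. Averaging over $y$ with (6.1) bounds the expected deviation by $\epsilon k/2+o(k)\le\epsilon k$.

An arbitrary $X$ splits into sets of size $k$ and a remainder of size below $k$. By subadditivity, $\Phi$ is an $(\epsilon,2k)$-filter. ■

### 6.3 The Counter

**Proof of Lemma 4.3.** Use (6.1) with the given $k$. Let $r=\lfloor\sqrt p\rfloor=O(n^{0.55})$, and arrange $r^2\ge p/2$ elements of $\mathrm{GF}(p)$ in a fixed $r\times r$ array. Alice privately picks a row and Bob a column. For each of its $r$ points $y$, a party with set $S$ maintains the table
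$$A_y[v]=|S\cap h_y^{-1}(v)|\bmod2,\qquad v\in[T].$$
The output is the Hamming distance between the two tables for the common point $y$.

*Correctness.* The output is the number of values with an odd number of preimages in $D$. It is at most $d$, and at least the number of elements of $D$ isolated by $h_y$. The common point is uniform over at least half of the field. By (6.1), if $d\le k$ then the expected number of elements that are not isolated is $O(n^{-0.05})d$. Markov's inequality gives the claimed accuracy.

*Compressing an update.* Let $G=\prod_y(Y-y)^\tau$, where $y$ ranges over the party's points. Its degree is $\tau r\le\ell$. Given an update to $x$, the party applies Lemma 6.1 and buffers the resulting string. We pad this string so that its length $\omega=O(r\log n)$ is a power of two.

*A circuit for $T$ updates.* We claim that a Boolean circuit of size $Tr\,\mathrm{polylog}(n)$ maps $T$ compressed strings to their total contribution to the $r$ tables.

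For each string, the circuit reduces the slots modulo $p$ and computes all $r$ residues $h_y(x)$ by a remainder tree [9, Chapter 10]. The moduli are fixed, so the tree is a straight-line program with $r\,\mathrm{polylog}(r)$ operations in $\mathrm{GF}(p)$. Each operation needs $\mathrm{polylog}(n)$ gates.

For each $y$, the circuit must then count the occurrences of every $v\in[T]$ among $T$ values. It adds one marker for each $v$, and sorts so that each marker follows the values equal to it. It tags all records with their positions, and sorts again to bring the markers to the front in order. The differences between consecutive tags give the counts. With Batcher's sorting network [4] this takes $T\,\mathrm{polylog}(T)$ gates, which proves the claim. The party builds the circuit during initialization.

*Processing a batch.* Let $w=\Theta(n)$ be a power of two not exceeding the word length. A batch consists of $wT$ updates, viewed as $w$ inputs to the circuit. We evaluate the circuit on all of them at once, holding the $w$ values of each wire in one word. This takes $Tr\,\mathrm{polylog}(n)=o(wT)$ steps.

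The inputs must first be put in this form. For each of the $T$ input positions, pack its $w$ strings into $\omega$ words, in time $O(w)$. These words hold $w/\omega$ adjacent bit matrices of size $\omega\times\omega$. Transpose all of them together by recursively swapping off-diagonal blocks. There are $\log\omega$ rounds, each with $O(\omega)$ shifts and masks. Since $\omega\log\omega=o(w)$, the whole rearrangement costs $O(wT)$.

Finally, we represent each table entry by a word whose parity is the entry, and XOR each output word into its entry. A batch of $wT$ updates thus costs $O(wT)$ steps, and buffering gives worst-case update time $O(1)$. The tables, circuit and buffers have size $\mathrm{poly}(n)$. When the stream ends, the remaining updates are applied and the parities are computed in time $\mathrm{poly}(n)$. ■

## 7 Concluding Remarks and Open Problems

**Optimal size together with constant time.** Theorems 1.1 and 1.2 use different protocols, and the filter costs a poly-logarithmic factor in size. We do not know whether one protocol can achieve both bounds, or whether constant update time is possible in the worst case.

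**Dense sets.** For $K=N^{1-o(1)}$, the lower bound involves $\log(N/K)$, whereas Theorem 1.1 involves $\log N$. Closing this gap by our method would need an explicit encoding of length $O(K\log(2N/K))$ that supports fast batch updates.

**Computation after the stream.** It would be interesting to remove the closing step from Theorem 1.1, and to make the computation in Theorem 1.3 poly-logarithmic.
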